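# Beyond Rate Double Robustness: Minimax Rates for Covariance-Based Conditional Independence Testing in Time Series with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic generalized covariance measure (dGCM) tests conditional independence from one realization of a nonstationary process. Its guarantee needs the product of two regression errors to be $o(n^{-1/2})$. We determine how far this condition can be relaxed when the covariates may depend arbitrarily on the past. The responses are scalar and bounded, the errors are martingale differences, and alternatives are measured by cumulative conditional covariance.

Suppose the regressions have known Hölder–Zygmund smoothness $0<s_f\le s_g$ in effective dimension $D$. The minimax separation rate is $n^{-(s_f+s_g)/(2s_f+D)}$ if $s_g<D/2$, and $n^{-1/2}$ if $s_g>D/2$ or $s_f=s_g=D/2$. If $s_f<s_g=D/2$, it is at most $n^{-1/2}\log n$. The logarithm is necessary in models with two spare covariates, such as the time-varying additive model with at least three covariates. The upper bounds follow from a general result: when one regression class has a finite sup-norm entropy integral, an arbitrarily slow known forecasting rate for the other regression suffices to reproduce the oracle dGCM statistic.

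## 1 Introduction

Many tests of whether $X$ and $Y$ are independent given $Z$ regress both variables on $Z$ and then compare the residuals. Some restriction on the model is unavoidable, as Shah and Peters (2020) showed. Their generalized covariance measure requires that the product of the two regression errors be $o(n^{-1/2})$, a property called rate double robustness.

Wieck-Sosa, Haddad and Ramdas (2025), hereafter WHR, brought this approach to a single realization of a nonstationary time series. Their dGCM test has the same requirement. Over smoothness classes in dimension $D$, the best regression rate is $n^{-s/(2s+D)}$ (Stone, 1982), so the requirement becomes $s_fs_g>D^2/4$.

WHR are motivated by forecasting and Granger causality. These applications involve *feedback*: today's responses influence tomorrow's covariates. Their Assumption 3.4 rules out the most basic case, a lagged response among the covariates (see Section B.1). The classical ways of improving on the product condition also fail to cover feedback, because they condition on all the covariates or use independent samples.

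We ask what the best possible condition is under feedback. The answer is that the smoother regression decides. Root-$n$ testing is possible when $\max(s_f,s_g)>D/2$ and impossible when $\max(s_f,s_g)<D/2$.

### 1.1 Related Work

Shi and Shah (2026) allow feedback whose effect on the distant future is negligible, and they keep the product condition. Leiner et al. (2026) impose nuisance rate conditions of the same kind for adaptively collected data.

With fixed designs, or iid designs with a sufficiently regular density, the root-$n$ boundary for covariance-type functionals is $s_f+s_g=D/2$ (Donald and Newey, 1994; Wang et al., 2008; Robins et al., 2009). Balakrishnan, Kennedy and Wasserman (2023) show that the product rate is optimal for iid data when only the accuracy of two pilot estimates is known. The closest precedent for our upper bound is Hirshberg and Wager (2021). For iid data, they remove the product condition when one class is Donsker, using balancing weights computed from the whole design.

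The cost of feedback in linear regression is studied by Khamaru et al. (2021), Lin et al. (2023), and Mikusheva and Sølvsten (2023). We know of no earlier minimax rate for our problem with two different smoothness levels.

Our algorithm uses several existing ideas. Choosing forecasts so that residuals stay nearly orthogonal to a function class is the principle of defensive forecasting (Vovk, Takemura and Shafer, 2005) and multiaccuracy (Hébert-Johnson et al., 2018). The multiplicative update is from Cesa-Bianchi, Mansour and Stoltz (2007). Chaining with a quadratic offset appears in Rakhlin and Sridharan (2014), and algorithmic chaining in Gaillard and Gerchinovitz (2015).

### 1.2 Our Contributions

All results concern bounded scalar responses with martingale difference errors.

- We give a correction for any forecaster of $X_t$ with a known error bound. The corrected dGCM process approximates its oracle version with an explicit error under arbitrary feedback (Theorem 3.1). If the class for $Y_t$ has a finite entropy integral, no product condition is needed (Corollary 3.1).
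- We construct an alternative with constant conditional covariance of order $n^{-(s_f+s_g)/(2s_f+D)}$ that no valid test can detect (Theorem 3.2).
- We show how a Rademacher average of any function class turns into undetectable conditional covariance (Theorem 3.3). With two spare covariates, this gives the logarithm on the boundary.
- We obtain the minimax rates (Theorem 3.4). They are polynomially better than the product rate whenever $s_f\ne s_g$ and $s_fs_g<D^2/4$.

**Paper Outline.** Section 2 sets up the problem and describes the algorithm. Section 3 states the results, Section 4 specializes them to additive models, and Section 5 discusses limitations. The supplement contains the proofs (Section A) and further discussion, including a fast test (Section B).

## 2 The Corrected Dynamic Generalized Covariance Measure

### 2.1 Setting and Notation

We observe $(X_t,Y_t,Z_t)_{t\in[n]}$, with $X_t,Y_t\in[-1,1]$ and $Z_t\in[0,1]^{d_Z}$. Put $W_t=(t/n,Z_t)$. Let $\mathcal F_t$ be generated by $Z_t$ and all observations before time $t$, and write $E_t=E(\cdot\mid\mathcal F_t)$. The law of $Z_t$ given the past is unrestricted. Define
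$$f_t=E_tX_t,\qquad \varepsilon_t=X_t-f_t,\qquad \xi_t=Y_t-E_tY_t,\qquad R_t=\varepsilon_t\xi_t,\qquad c_t=E_tR_t.$$

The null hypothesis is
$$X_t\perp\!\!\!\perp Y_t\mid\mathcal F_t\quad\text{for all }t\in[n].\tag{1}$$
When $Z_t$ contains all relevant lags, this is WHR's null $X_t\perp\!\!\!\perp Y_t\mid Z_t$. Every null law in our lower bounds satisfies both versions. We measure departures from the null by the population version of the dGCM,
$$\mathcal C_n=\max_{k\le n}\Big|\frac1n\sum_{t\le k}c_t\Big|.$$

### 2.2 Regression Classes and the Minimax Separation

For $s>0$ and a continuous function $h$ on $\mathbb R^k$, let
$$\|h\|_s=\|h\|_\infty+\sup_{x,\;y\ne0}|y|^{-s}\,|\Delta_y^{\ell}h(x)|,\qquad \ell=\lfloor s\rfloor+1,$$
where $\Delta_y^\ell$ is the $\ell$th difference with step $y$. This is the Hölder–Zygmund norm. It is equivalent to the Hölder norm when $s$ is not an integer.

Fix a family $\mathcal I$ of subsets of the coordinates of $w=(u,z)$. Each subset contains at least one covariate, and each covariate lies in some subset. Define
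$$\Lambda^s=\Big\{\sum_{I\in\mathcal I}h_I(w_I):\ \sum_I\|h_I\|_s\le1\Big\},\qquad D=\max_{I\in\mathcal I}|I|.$$
This covers unrestricted time-varying regression ($D=d_Z+1$), time-invariant regression ($D=d_Z$), and the time-varying additive form used by WHR ($D=2$). The model *has two spare covariates* if some $I\in\mathcal I$ of size $D$ omits at least two covariates.

Let $\mathcal P_n$ contain all laws with $E_tX_t=f(W_t)$ and $E_tY_t=g(W_t)$ for some $f\in\Lambda^{s_f}$ and $g\in\Lambda^{s_g}$. Let $\mathcal P_{0,n}$ be the subset satisfying (1). By symmetry, we take $s_f\le s_g$.

For $\alpha\in(0,1/2)$, the *minimax separation* $\rho_n^*$ is the infimum of those $\rho$ for which some test satisfies
$$\sup_{P\in\mathcal P_{0,n}}P(\text{reject})\le\alpha,\qquad \sup_{P\in\mathcal P_n}P(\text{accept},\ \mathcal C_n\ge\rho)\le\alpha.$$

### 2.3 Main Ideas and the Algorithm

The product condition comes from bounding an inner product of regression errors by Cauchy–Schwarz. We instead steer the forecasts of $X_t$ so that this inner product stays small. Whenever past residuals become correlated with a candidate for the error in $g$, the next forecast moves in the direction of that candidate. This inflates the bound on the mean squared forecast error by only a constant factor.

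Let $\mathcal G$ be a totally bounded class of measurable functions of $w$ with values in $[-1,1]$. Let $H(\tau)$ be one plus the logarithm of the smallest size of a sup-norm $\tau$-net contained in $\mathcal G$.

Choose $\tau_0\in(0,1]$ and an integer $J\ge0$. Put $\tau_j=2^{-j}\tau_0$ and $H_j=H(\tau_j)$, and let $\mathcal N_j$ be a smallest $\tau_j$-net. Define $\mathcal H_0=\{g'-g'':g',g''\in\mathcal N_0\}$ and, for $1\le j\le J$,
$$\mathcal H_j=\{0\}\cup\{\pm(g'-g''):g'\in\mathcal N_j,\ g''\in\mathcal N_{j-1},\ \|g'-g''\|_\infty\le3\tau_j\}.$$
These sets are symmetric, contain zero, and satisfy $\log|\mathcal H_j|\le2H_j$. Finally, set
$$V=H_0+n\tau_0^2+\sqrt n\sum_{j=1}^J\tau_j\sqrt{H_j},\qquad \eta_0=\frac18,\qquad \eta_j=\frac{\sqrt{H_j/n}}{12\tau_j}\quad(j\ge1).$$

**Algorithm 1 (Corrected residual products).**

*Input:* the data, initial forecasts $\tilde f_t$, and an accuracy bound $\delta>0$. Put $\lambda=n\delta^2/V$.

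1. For $t=1,\dots,n$, compute the weights $\omega_{j,t}(h)=\prod_{s<t}\{1+\eta_j\hat\varepsilon_sh(W_s)\}$ and the correction
$$\bar h_t=\sum_{j=0}^J\bar h_{j,t},\qquad \bar h_{j,t}=\frac{\sum_{h\in\mathcal H_j}\omega_{j,t}(h)h(W_t)}{\sum_{h\in\mathcal H_j}\omega_{j,t}(h)}.$$
Let $\hat f_t$ be $\tilde f_t+\lambda\bar h_t$ clipped to $[-1,1]$, and set $\hat\varepsilon_t=X_t-\hat f_t$.
2. Let $\hat g$ minimize $\sum_{t\le n}\{Y_t-g'(W_t)\}^2$ over $g'\in\mathcal N_0$.

*Output:* $\hat R_t=\hat\varepsilon_t\{Y_t-\hat g(W_t)\}$ for $t\in[n]$.

The lower bounds use the innovations representation of filtering theory (Kalman, 1960). Draw $(f,g)$ from a prior and generate data under the null. Given the past, $X_t$ and $Y_t$ then have covariance equal to the posterior covariance of $f(W_t)$ and $g(W_t)$. Feedback lets $Z_t$ record the two posterior means. The mixture of nulls thereby becomes an alternative with fixed regression functions.

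## 3 Assumptions and the Main Theoretical Results

### 3.1 A Guarantee without the Product Condition

**Assumption 3.1 (One regression class).** $E_tY_t=g(W_t)$ for all $t$, for some $g\in\mathcal G$.

**Assumption 3.2 (Initial forecasts).** Each $\tilde f_t$ is $\mathcal F_t$-measurable, and $n^{-1}\sum_tE(f_t-\tilde f_t)^2\le\delta^2$.

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold and $H_J\le n$. Put*
$$\mathcal E=\frac Vn+\delta\tau_J+\frac{\delta}{\sqrt n}.$$
*There is a universal constant $C$ such that, for all $x>0$,*
$$P\Big(\max_{k\le n}\Big|\frac1n\sum_{t\le k}(\hat R_t-R_t)\Big|>x\mathcal E\Big)\le\frac Cx,\qquad \frac1n\sum_tE(\hat R_t-R_t)^2\le C\Big(\delta^2+\frac Vn\Big).$$

The theorem does not assume the null. The error $\delta$ is multiplied by the finest resolution $\tau_J$, which can be far smaller than the accuracy to which $g$ can be estimated.

Now calibrate as in WHR's Algorithm 1, with lag window one. That is, take independent standard normal multipliers $\zeta_t$, and reject when $\max_k|\sum_{t\le k}\hat R_t|$ exceeds the conditional $1-\alpha$ quantile of $\max_k|\sum_{t\le k}\zeta_t\hat R_t|$.

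**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold for a fixed class with $\int_0^1\sqrt{H(\tau)}\,d\tau<\infty$ and a known sequence $\delta_n\to0$. Then $\tau_0$ and $J$ can be chosen so that $\mathcal E=o(n^{-1/2})$.*

*Suppose also that $c_t=n^{-1/2}\vartheta(t/n)$ for a continuous function $\vartheta$, and that $n^{-1}\sum_{t\le un}E_tR_t^2\to v(u)$ in probability for every $u\in[0,1]$, where $v$ is deterministic and $v(1)>0$. Then the rejection probability converges to*
$$P\Big(\sup_{u\le1}\Big|\mathbb B(v(u))+\int_0^u\vartheta\Big|>q_{1-\alpha}\Big).$$
*Here $\mathbb B$ is a standard Brownian motion and $q_{1-\alpha}$ is the $1-\alpha$ quantile of $\sup_{u\le1}|\mathbb B(v(u))|$. Under the null, the limit is $\alpha$.*

### 3.2 Undetectable Alternatives

Below, $c$ and $C$ are positive constants that depend only on $\mathcal I,s_f,s_g$ and $\alpha$.

**Theorem 3.2.** *Let $0<s_f\le s_g$. For all large $n$, there are a law $P_1\in\mathcal P_n$ and a finite mixture $Q$ of laws in $\mathcal P_{0,n}$ such that:*

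1. *Under $P_1$, every $c_t$ equals the same constant, which is at least $c\,n^{-(s_f+s_g)/(2s_f+D)}$.*
2. *The total variation distance between $P_1$ and $Q$ is at most $\exp(-n^{c})$.*

*All these laws have $\pm1$ responses and use the same deterministic rule for computing $Z_t$ from the past.*

Thus the lower bound holds even if the feedback rule is known. The next result allows $g$ to vary on many scales at once.

**Theorem 3.3.** *Partition $[n]$ into groups of size at most $\bar m$, and let $\gamma(t)$ be the group containing $t$. Let $\sigma=(\sigma_\gamma)$ be independent uniform signs. Put $f_t^\sigma=a\sigma_{\gamma(t)}$, where $0<a\le(4\bar m)^{-1/2}$, and let $g_t^\sigma\in[-1,1]$ be arbitrary functions of $\sigma$. Given $\sigma$, let all the $X_t,Y_t$ be independent signs with means $f_t^\sigma,g_t^\sigma$.*

*Let $c_t$ be the covariance of $X_t$ and $Y_t$ given the earlier responses, with $\sigma$ unobserved. There are deterministic $v_t\in[1/2,1]$, not depending on the choice of $g^\sigma$, such that*
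$$E\Big|\sum_tc_t-\sum_tv_tf_t^\sigma g_t^\sigma\Big|\le3\sqrt n+\sqrt2\sum_tE(g_t^\sigma)^2.$$

Choosing $g^\sigma$ optimally in a class bounds $E\sum_tc_t$ from below by an offset Rademacher average, up to the term $3\sqrt n$. That average has one sign for each group rather than one for each observation.

### 3.3 Main Theoretical Result

**Theorem 3.4.** *Fix $\mathcal I$, $\alpha\in(0,1/2)$ and $0<s_f\le s_g$, and define*
$$r_n=\begin{cases}n^{-(s_f+s_g)/(2s_f+D)},&s_g<D/2,\\[2pt] n^{-1/2}\log n,&s_f<s_g=D/2,\\[2pt] n^{-1/2},&s_g>D/2\ \text{ or }\ s_f=s_g=D/2.\end{cases}$$
*For all large $n$:*

1. *In all three cases, $cn^{-1/2}\le\rho_n^*\le Cr_n$.*
2. *In the first and third cases, $\rho_n^*\ge cr_n$.*
3. *In the second case, $\rho_n^*\ge cr_n$ if the model has two spare covariates.*

## 4 Application to Time-Varying Additive Models

WHR's sieve test uses regressions of the form $\sum_kh_k(t/n,Z_{t,k})$, so $D=2$. With at least three covariates, Theorem 3.4 gives the exact order of $\rho_n^*$ for every smoothness pair. Root-$n$ testing is then possible if and only if
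$$\max(s_f,s_g)>1\qquad\text{or}\qquad s_f=s_g=1.$$

The table compares three rates. The last column refers to strictly exogenous covariates and a constant error covariance (Section B.2).

| $(s_f,s_g)$ | Product of optimal regression rates | Minimax rate with feedback | Attainable without feedback |
|---|---|---|---|
| $(1/4,\,3/2)$ | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $(1/2,\,1)$ | $n^{-5/12}$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |
| $(1/2,\,3/4)$ | $n^{-8/21}$ | $n^{-5/12}$ | $n^{-1/2}$ |

In the last row all three rates differ polynomially. The product rate can be improved, but feedback still has a cost that no test avoids.

## 5 Conclusion

Under arbitrary feedback, the condition $s_fs_g>D^2/4$ can be relaxed to $\max(s_f,s_g)>D/2$, and the threshold $D/2$ cannot be lowered.

There are three limitations. First, without two spare covariates, a logarithmic gap remains on the segment $s_f<s_g=D/2$. Second, our model and WHR's are not nested, since they allow serially correlated errors and growing dimensions, while we allow feedback. Third, the covariates in our lower bounds are persistent, so faster rates may be possible under mixing assumptions.

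---

# Supplement

## A Proofs of Main Theoretical Results

### A.1 Proof of Theorem 3.1

Write $e_t=f_t-\hat f_t$ and $\tilde e_t=f_t-\tilde f_t$. Then $\hat\varepsilon_t=\varepsilon_t+e_t$ and $|\hat\varepsilon_t|\le2$. Functions inside sums over $t$ are evaluated at $W_t$.

**Step 1 (A pathwise inequality).** Since $H_j\le n$, we have $|\eta_j\hat\varepsilon_th(W_t)|\le1/2$ for every $h\in\mathcal H_j$. In particular, all weights are positive.

At time $t$, the total weight at level $j$ is multiplied by $1+\eta_j\hat\varepsilon_t\bar h_{j,t}$. A single weight is at most the total, and $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. Hence, for every $h\in\mathcal H_j$ and $k\le n$,
$$\sum_{t\le k}\hat\varepsilon_th\le\sum_{t\le k}\hat\varepsilon_t\bar h_{j,t}+\frac{2H_j}{\eta_j}+4\eta_j\sum_{t\le n}h^2.$$
For $j\ge1$, the last two terms total at most $27\tau_j\sqrt{nH_j}$. For $j=0$, they equal $16H_0+\frac12\sum_th^2$.

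Put $U_k=27V+\sum_{t\le k}\hat\varepsilon_t\bar h_t$. Summing over $j$ and using the symmetry of the sets $\mathcal H_j$ gives
$$\Big|\sum_{t\le k}\hat\varepsilon_t(h_0+\dots+h_J)\Big|\le U_k+\frac12\sum_{t\le n}h_0^2,\tag{2}$$
simultaneously for all $h_j\in\mathcal H_j$. Taking every $h_j=0$ shows that $U_k\ge0$.

**Step 2 (Effect of the correction).** If $\hat f_t$ is the projection of a number $p$ onto $[-1,1]$, then $e_t(p-\hat f_t)\le0$, because $f_t\in[-1,1]$. For any real $y$, it follows that
$$2e_t(p-y)\le2e_t\{(f_t-y)-e_t\}\le(f_t-y)^2-e_t^2.\tag{3}$$
Taking $p=\tilde f_t+\lambda\bar h_t$ and $y=\tilde f_t$ gives $2\lambda E_t(\hat\varepsilon_t\bar h_t)\le\tilde e_t^2-e_t^2$.

The nonnegative process
$$\Xi_k=2\lambda U_k+\sum_{t\le k}e_t^2$$
therefore satisfies $\Xi_0=54n\delta^2$ and $E_t(\Xi_t-\Xi_{t-1})\le\tilde e_t^2$. So its expectation at any stopping time bounded by $n$ is at most $55n\delta^2$. Apply this at time $n$ and at the first passage above $2xn\delta^2$, to obtain
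$$E\sum_te_t^2\le55n\delta^2,\qquad P\Big(\max_kU_k>xV\Big)\le\frac{28}{x}.\tag{4}$$

**Step 3 (Least squares).** Choose $g_j\in\mathcal N_j$ with $\|g-g_j\|_\infty\le\tau_j$, and put $\hat h=\hat g-g_0\in\mathcal H_0$. By the definition of $\hat g$,
$$\sum_t\hat h^2\le2\sum_t(Y_t-g_0)\hat h\le2\sum_t\xi_t\hat h+\frac12\sum_t\hat h^2+2n\tau_0^2.$$
Rearranging,
$$\frac14\sum_t\hat h^2\le2n\tau_0^2+8\max_{h\in\mathcal H_0}\sum_t\Big(\frac{\xi_th}{4}-\frac{h^2}{32}\Big).$$
By Hoeffding's lemma applied conditionally, the exponential of each sum in the maximum has expectation at most one. The expected maximum is thus at most $\log|\mathcal H_0|\le2H_0$, and
$$E\sum_t\hat h^2\le64V.\tag{5}$$

**Step 4 (Decomposition).** We have
$$\hat R_t-R_t=e_t\xi_t+\varepsilon_t(g-g_J)+e_t(g-g_J)+\hat\varepsilon_t(g_J-\hat g).$$
We bound the largest absolute partial sum of each term.

- The first two terms are martingale differences. By Doob's inequality and (4), their expected maxima are at most $2\sqrt{55n}\,\delta$ and $2\sqrt n\,\tau_J\le V$.
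- By Cauchy–Schwarz and (4), the third has expected maximum at most $\sqrt{55}\,n\delta\tau_J$.
- For the fourth, apply (2) with $h_0=-\hat h$ and $h_j=g_j-g_{j-1}$. Its maximum is at most $\max_kU_k+\frac12\sum_t\hat h^2$.

Markov's inequality, (4) and (5) give the first claim. The second follows from (4), (5) and $|\hat R_t-R_t|\le2|e_t|+2|\hat h(W_t)|+2\tau_0$. ∎

### A.2 Proof of Corollary 3.1

**Step 1 (Tuning).** Since $H$ is nonincreasing and $\sqrt H$ is integrable, $\tau^2H(\tau)\to0$ as $\tau\to0$. Let $n^{1/4}\tau_0\to0$ slowly enough that $H_0=o(\sqrt n)$ and $\tau_0\ge n^{-1/2}$. Choose $J$ with $n^{-1/2}\le\tau_J<2n^{-1/2}$. Then $H_J=o(n)$ and
$$\sum_{j\ge1}\tau_j\sqrt{H_j}\le2\int_0^{\tau_0}\sqrt{H(\tau)}\,d\tau\to0.$$
Hence $\mathcal E=o(n^{-1/2})$.

**Step 2 (The statistic).** The martingale $n^{-1/2}\sum_{t\le un}(R_t-c_t)$ has jumps of order $n^{-1/2}$. Its predictable variance converges to $v(u)$, which is continuous because $R_t$ is bounded. By the martingale functional central limit theorem (Jacod and Shiryaev, 2003, Chapter VIII), it converges weakly to $\mathbb B\circ v$. Theorem 3.1 now shows that $n^{-1/2}\sum_{t\le un}\hat R_t$ converges weakly to $\mathbb B(v(u))+\int_0^u\vartheta$.

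**Step 3 (The critical value).** Given the data, the normalized simulated statistic has the law of $\max_k|\mathbb B(\hat v_k)|$, where $\hat v_k=n^{-1}\sum_{t\le k}\hat R_t^2$. The increments of $\hat v_k$ are at most $16/n$. Also, $\hat v_n\to v(1)$ in probability, by the second bound in Theorem 3.1 and the law of large numbers for bounded martingale differences.

The distribution function of $\sup_{x\le v(1)}|\mathbb B(x)|$ is continuous and strictly increasing on $(0,\infty)$. So the normalized critical value converges in probability to $q_{1-\alpha}$. The supremum norm of the nondegenerate Gaussian limit in Step 2 has no atom at a positive value, and the claim follows. ∎

### A.3 Proof of Theorem 3.2

We use one elementary fact. Let $\chi$ be smooth with compact support, and let $h_j(x)=\sum_{\nu\in\mathbb Z^k}\theta_{j\nu}\chi(2^jx-\nu)$ with $|\theta_{j\nu}|\le1$. Then $\|h_j\|_\infty\le C_\chi$ and $|\Delta_y^\ell h_j|\le C_{\chi,\ell}\min\{1,(2^j|y|)^\ell\}$. Since $0<s<\ell$, summing two geometric series gives
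$$\Big\|\sum_{j\ge0}2^{-js}h_j\Big\|_s\le C_{\chi,s}.\tag{6}$$

**Step 1 (Cells).** Fix $I^*\in\mathcal I$ of size $D$. It contains $d\ge1$ covariates, which we denote by $z$. Set all other covariates to zero. Let $N=2^L$ be the smallest power of two with $N^{2s_f+D}\ge n$, and put
$$a=\kappa N^{-s_f},\qquad b=\kappa N^{-s_g}\le a,$$
where $\kappa\le1/32$ is a small constant.

If $I^*$ contains time, split $[n]$ into the slabs $T_i=\{t:i-1<Nt/n\le i\}$, $i\in[N]$. Otherwise, use the single slab $T_1=[n]$. In either case, for large $n$,
$$\tfrac12nN^{d-D}\le|T_i|\le2nN^{d-D}.\tag{7}$$
A *cell* is a pair $\gamma=(i,\nu)$, where $i$ indexes a slab, $\nu\in\{0,\dots,N-1\}^d$, and $\nu_1\equiv i\pmod2$. Each slab has $M=N^d/2$ cells.

For $|\mu|\le1/2$, define
$$x(\mu)=\big(\tfrac{1+\mu}2,\tfrac12,\dots,\tfrac12\big),\qquad \varphi(\mu)=(1-\mu^2)^{-1/2}.$$
Choose a smooth $\Phi$, compactly supported in $(0,1)^d$, with $\Phi(x(\mu))=\varphi(\mu)$. Put $\Psi(x)=(2x_1-1)\Phi(x)$. Choose a smooth $\psi$ that equals one on $[-1,0]$ and vanishes outside $(-3/2,1/2)$.

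Let $\Phi_\gamma(u,z)=\psi(Nu-i)\Phi(Nz-\nu)$, omitting the first factor if $I^*$ does not contain time. By the parity restriction, at most one $\Phi_\gamma$ is nonzero at any point. For signs $\sigma=(\sigma_\gamma)$, define
$$f^\sigma=a\sum_\gamma\sigma_\gamma\Phi_\gamma,\qquad g^\sigma=b\sum_\gamma\sigma_\gamma\Phi_\gamma,\qquad (f^{(1)},g^{(1)})=(a,b)\sum_\nu\Psi(Nz-\nu).$$
By (6), these functions lie in $\Lambda^{s_f}$ and $\Lambda^{s_g}$, respectively, if $\kappa$ is small enough.

**Step 2 (The feedback rule).** Within each slab, open the cells in a fixed order. The open cell $(i,\nu)$ carries a number $\mu$, initially zero, and we set $Z_t=(\nu+x(\mu))/N$. Write $\varphi=\varphi(\mu)$. After observing $(X_t,Y_t)=(x,y)$, replace $\mu$ by
$$\mu'=\mu+\frac{(1-\mu^2)\,\varphi\,(ax+by)}{1+ab\varphi^2xy+\mu\varphi(ax+by)}.\tag{8}$$
The denominator is at least $1/2$, so $|\mu'-\mu|\le4a$.

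If $|\mu'|>1/2$, close the cell and open the next one. If all $M$ cells have closed, set $Z_t=0$ for the rest of the slab. Let $A$ be the event that all cells close in some slab.

**Step 3 (The laws).** Under $P_\sigma$, given $\mathcal F_t$, the responses are independent signs with means $f^\sigma(W_t)$ and $g^\sigma(W_t)$. Thus $P_\sigma\in\mathcal P_{0,n}$. Let $Q$ be the uniform mixture of these laws.

While cell $\gamma$ is open, $P_\sigma$ gives $(x,y)$ the conditional probability
$$\tfrac14\{1+ab\varphi^2xy+\sigma_\gamma\varphi(ax+by)\}.$$
Each likelihood factor involves at most one sign, and the covariates are functions of earlier responses. So the posterior of $\sigma$ under $Q$ is a product measure. Equation (8) is Bayes' rule for the posterior mean of $\sigma_\gamma$. Consequently,
$$Q(X_t=x,Y_t=y\mid\mathcal F_t)=\tfrac14\{1+ab\varphi^2xy+\mu\varphi(ax+by)\}.\tag{9}$$

Define $P_1$ by the same feedback rule and the conditional probabilities
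$$\tfrac14\big[\{1+f^{(1)}(W_t)x\}\{1+g^{(1)}(W_t)y\}+abxy\big].$$
In an open cell, $f^{(1)}(W_t)=a\mu\varphi$ and $g^{(1)}(W_t)=b\mu\varphi$. Since $1+\mu^2\varphi^2=\varphi^2$, these probabilities equal (9). At $Z_t=0$, they equal $(1+abxy)/4$.

Therefore $P_1\in\mathcal P_n$, and $c_t=ab\asymp n^{-(s_f+s_g)/(2s_f+D)}$ for all $t$. The laws $P_1$ and $Q$ agree on every trajectory outside $A$, so their total variation distance is at most $Q(A)$.

**Step 4 (The cells rarely run out).** Fix a slab, and consider the sum of $\mu^2$ over its cells. This sum starts at zero, and it exceeds $M/4$ if all cells close. Its increments are $2\mu(\mu'-\mu)+(\mu'-\mu)^2$.

By (7), $a^2|T_i|\le4\kappa^2M$. The squared terms therefore total at most $64\kappa^2M\le M/8$. Under $Q$, the linear terms are martingale differences bounded by $4a$. By Azuma's inequality, their sum exceeds $M/8$ with probability at most
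$$\exp\Big(-\frac{(M/8)^2}{32a^2|T_i|}\Big)\le e^{-M/8}.$$
Hence $Q(A)\le Ne^{-N^d/16}$, which proves the theorem. ∎

### A.4 Proof of Theorem 3.3

Let $F_t=E(X_t\mid X_{<t},Y_{<t})$ and $F_t^0=E(X_t\mid X_{<t})$. We write $\mathrm I$ for mutual information. We use two standard bounds on the Kullback–Leibler divergence between laws of signs. For means $p$ and $q$, it is at least $(p-q)^2/2$. When $q=0$, it is at most $p^2$.

**Step 1 (Two martingales).** The variable $(X_t-F_t)Y_t$ has second moment at most one. Its conditional mean given the earlier responses is $c_t$. Given $\sigma$ as well, its conditional mean is $(f_t^\sigma-F_t)g_t^\sigma$. Using orthogonality of martingale differences in each of the two filtrations,
$$E\Big|\sum_tc_t-\sum_t(f_t^\sigma-F_t)g_t^\sigma\Big|\le2\sqrt n.$$

**Step 2 (Information carried by $Y$).** The sequences $X$ and $Y$ are independent given $\sigma$. The chain rule and the data processing inequality give
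$$\frac12\sum_tE(F_t-F_t^0)^2\le\sum_t\mathrm I(X_t;Y_{<t}\mid X_{<t})\le\mathrm I(X;Y)\le\mathrm I(\sigma;Y)\le\sum_tE(g_t^\sigma)^2.$$
The last step compares the law of $Y$ given $\sigma$ with the uniform law. By Cauchy–Schwarz,
$$E\Big|\sum_t(F_t-F_t^0)g_t^\sigma\Big|\le\sqrt2\sum_tE(g_t^\sigma)^2.$$

**Step 3 (Filtering from $X$ alone).** We have $F_t^0=a\mu_t$, where $\mu_t=E(\sigma_{\gamma(t)}\mid X_{<t})$ depends only on earlier $X$'s in the same group. The two divergence bounds give
$$E\mu_t^2\le2\,\mathrm I(\sigma_{\gamma(t)};X_{<t})\le2\bar ma^2\le\tfrac12.$$
By sign symmetry, $E(\mu_t\mid\sigma)=\sigma_{\gamma(t)}E(\sigma_{\gamma(t)}\mu_t)=\sigma_{\gamma(t)}E\mu_t^2$. Put $v_t=1-E\mu_t^2\in[1/2,1]$.

Given $\sigma$, the sum $\sum_t(f_t^\sigma-F_t^0)g_t^\sigma$ has mean $\sum_tv_tf_t^\sigma g_t^\sigma$. The groups contribute independently, and a group of size $m_\gamma$ contributes variance at most $a^2m_\gamma^2\le m_\gamma/4$. So the conditional variance is at most $n/4$. Adding the errors from the three steps proves the theorem. ∎

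### A.5 Proof of Theorem 3.4

**Step 1 (Upper bound).** We use two published facts.

- The unit Hölder–Zygmund ball of smoothness $s$, restricted to $[0,1]^k$, has sup-norm entropy $O(\tau^{-k/s})$ (Edmunds and Triebel, 1996, Chapter 3). So $\Lambda^s$ has entropy $O(\tau^{-D/s})$.
- For outcomes and predictions in $[-1,1]$, exponential weighting of $N'$ experts has cumulative square loss at most that of the best expert plus $8\log N'$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Apply the second fact to a net of $\Lambda^{s_f}$ with radius $n^{-s_f/(2s_f+D)}$, and take expectations. This gives Assumption 3.2 with $\delta=C_0n^{-s_f/(2s_f+D)}$ for some $C_0\ge1$.

Put $K=n\delta^2$, $p=D/s_g$ and $\tau_0=n^{-1/(2+p)}$. Since $s_f\le s_g$, we have $K^{-1/p}\le\tau_0$. Choose $J\ge0$ with $K^{-1/p}\le\tau_J<2K^{-1/p}$. For $\mathcal G=\Lambda^{s_g}$, we then have $H_J\le CK=o(n)$. Moreover,
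$$\frac{H_0}n+\tau_0^2\le Cn^{-1/2}\tau_0^{1-p/2},\qquad \delta\tau_J\le Cn^{-1/2}\tau_J^{1-p/2}.$$
So Theorem 3.1 applies with
$$\mathcal E\le Cn^{-1/2}\Big(\delta+\sum_{j=0}^J\tau_j^{1-p/2}\Big).$$

- If $p>2$, the sum is of order $K^{1/2-1/p}$, and $n^{-1/2}K^{1/2-1/p}\asymp n^{-(s_f+s_g)/(2s_f+D)}$.
- If $p=2$, the sum is $J+1$. This is $O(\log n)$ in general and $O(1)$ when $s_f=s_g$.
- If $p<2$, the sum is bounded.

Thus $\mathcal E\le Cr_n$ in every case. Doob's inequality also gives $E\max_k|\sum_{t\le k}(R_t-c_t)|\le8\sqrt n$. For a suitable $C_1$, the statistic $\max_k|n^{-1}\sum_{t\le k}\hat R_t|$ is therefore within $C_1r_n$ of $\mathcal C_n$ with probability at least $1-\alpha$, uniformly over $\mathcal P_n$. Rejecting when it exceeds $C_1r_n$ shows that $\rho_n^*\le3C_1r_n$.

**Step 2 (Polynomial lower bounds).** Suppose $P\in\mathcal P_n$ is within total variation $\eta$ of a mixture of nulls. Every level-$\alpha$ test then accepts with $P$-probability at least $1-\alpha-\eta$. Hence
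$$P(\mathcal C_n\ge\rho)>2\alpha+\eta\quad\Longrightarrow\quad\rho_n^*\ge\rho.\tag{10}$$
Theorem 3.2 now gives the lower bound for $s_g<D/2$.

Next, take constant covariates and iid pairs of uniform signs with correlation $\rho$. The chi-squared divergence from the case $\rho=0$ is $(1+\rho^2)^n-1$. Taking $\rho=cn^{-1/2}$ with $c$ small, (10) gives $\rho_n^*\ge cn^{-1/2}$ in all cases.

**Step 3 (The logarithm).** Let $s_f<s_g=D/2$, and let $I^*$ be a set of size $D$ that omits two covariates $z'$ and $z''$.

**Step 3.1 (Design).** Take $N=2^L$, $a$, the cells and $f^\sigma$ from Section A.3. Put $m=n/N^D$, which tends to infinity. Divide the times in each slab as evenly as possible among its cells. By (7), each cell receives between $m/2$ and $5m$ times.

At the times assigned to cell $(i,\nu)$, set the covariates in $I^*$ to $(\nu+x(0))/N$. These coordinates are now deterministic, and $f^\sigma(W_t)=a\sigma_{\gamma(t)}$. We have $c\kappa^2\le a^2m\le\kappa^2$. So Theorem 3.3 applies with $\bar m=5m$, and it supplies the numbers $v_t$.

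**Step 3.2 (A multiscale regression).** The following choice is in the spirit of Ajtai, Komlós and Tusnády (1984). Let $\chi$ be smooth and compactly supported in $(0,1)^D$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^D$. Let $\mathcal B_j$ be the set of dyadic cubes of side $2^{-j}$ in the coordinates $I^*$. For $B\in\mathcal B_j$, let $\chi_B$ be $\chi$ rescaled to $B$. With $j_0=\lceil(\log_2n)/(2D)\rceil$, define
$$S_B=\sum_tv_t\sigma_{\gamma(t)}\chi_B(W_t),\qquad g^\sigma=\kappa\sum_{j=j_0}^{L-3}2^{-jD/2}\sum_{B\in\mathcal B_j}\operatorname{sign}(S_B)\chi_B.$$
By (6), $g^\sigma\in\Lambda^{D/2}$ for small $\kappa$. Also, $\|g^\sigma\|_\infty\le Cn^{-1/4}$. Since $2s_f+D<2D$, the number of levels is at least $c\log n$.

**Step 3.3 (Each level contributes order $\sqrt n$).** By construction,
$$\sum_tv_tf^\sigma(W_t)g^\sigma(W_t)=\sum_{j=j_0}^{L-3}\Theta_j,\qquad \Theta_j=a\kappa2^{-jD/2}\sum_{B\in\mathcal B_j}|S_B|.$$

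The design points of a cell lie in one closed dyadic cube of side $1/N$. The coefficient of that cell's sign in $S_B$ lies in $[0,5m]$. It vanishes unless the small cube is contained in $B$. It is at least $m/4$ if the small cube is contained in the central cube of $B$ of half the side length. That central cube consists of $2^{(L-j-1)D}$ small cubes, half of which belong to cells.

It follows that the variables $S_B$, $B\in\mathcal B_j$, are independent, and that $ES_B^2\asymp m^22^{(L-j)D}$. Khintchine's inequality gives $E|S_B|\ge(ES_B^2/2)^{1/2}$. Therefore
$$E\Theta_j\ge c\,am\,2^{LD/2}\ge c'\sqrt n,\qquad \operatorname{Var}(\Theta_j)\le Cn2^{-jD}.$$
The standard deviations are summable over $j$. So $\sum_j\Theta_j$ has mean at least $c\sqrt n\log n$ and standard deviation $O(\sqrt n)$.

Since $\sum_tE\,g^\sigma(W_t)^2\le C\sqrt n$, Theorem 3.3 and Markov's inequality show that, with probability tending to one,
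$$\frac1n\sum_tc_t\ge c\,n^{-1/2}\log n.\tag{11}$$

**Step 3.4 (The mixture belongs to the model).** Let $F_t$ and $G_t$ be the means of $X_t$ and $Y_t$ given the earlier responses, under the mixture over $\sigma$. For large $n$, both lie in $[-\kappa,\kappa]$. Set the two spare covariates to
$$Z_t'=\frac12+\frac{F_t}{2\kappa},\qquad Z_t''=\frac12+\frac{G_t}{2\kappa},$$
and set any remaining covariates to zero. The spare covariates are functions of earlier responses, so they add no information. They also do not enter $f^\sigma$ or $g^\sigma$.

For each $\sigma$, the resulting law therefore lies in $\mathcal P_{0,n}$. The mixture has regression functions $\kappa(2z'-1)$ and $\kappa(2z''-1)$. After a smooth cutoff outside $[0,1]$, these lie in $\Lambda^{s_f}$ and $\Lambda^{s_g}$ for small $\kappa$. So the mixture itself lies in $\mathcal P_n$. Combining (11) with (10), where now $\eta=0$, completes the proof. ∎

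## B Additional Discussions

### B.1 Exogeneity in the Original Guarantee

We use WHR's notation here. Their Assumption 3.4 implies that, for $t'\ge t$ and $h\ge0$, the input $\eta^\varepsilon_{t-h}$ is independent of $\mathcal H^{\hat g}_{t'}$ given $(\mathcal H^{\hat g}_t,\eta^\varepsilon_t,\dots,\eta^\varepsilon_{t-h+1})$. By induction on $h$, the whole sequence $(\eta^\varepsilon_s)_{s\le t}$ is independent of $\mathcal H^{\hat g}_{t'}$ given $\mathcal H^{\hat g}_t$. Hence
$$E(\varepsilon_t\mid\mathcal H^{\hat g}_{t'})=E(\varepsilon_t\mid\mathcal H^{\hat g}_t)=0.$$
Since $\mathcal H^{\hat g}_{t'}$ determines the covariates up to time $t'$, the errors have mean zero given future covariates too. In particular, if $X_t$ appears in a later covariate vector, then $\varepsilon_t=0$.

### B.2 The Benchmark without Feedback

The following calculation is classical (compare Donald and Newey, 1994). Suppose that, given all the covariates, the error pairs are centered and independent over time, with constant covariance $\rho$.

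Whitney's inequality (Brudnyi, 1970) says that, on a cube of side $r$, a function with $\|h\|_s\le1$ is within $Cr^s$ of a polynomial of degree at most $\lfloor s\rfloor$. Consider piecewise polynomials in each $w_I$, on cubes of side $\asymp n^{-1/D}$, with total dimension at most $n/2$. Let $\Pi$ project onto the orthogonal complement of their span at the design points.

Then $X^\top\Pi Y/\operatorname{tr}\Pi$ estimates $\rho$ with conditional variance $O(1/n)$. Its conditional bias is at most $2\|\Pi f\|\,\|\Pi g\|/n=O(n^{-(s_f+s_g)/D})$. The alternative in Theorem 3.2 also has constant covariance, so its slower rate is not caused by a varying covariance.

### B.3 A Fast Test

Algorithm 1 uses very large nets. For the smoothness classes, a multiscale version of online gradient descent avoids them.

**Proposition B.1.** *If $0<s_f<D/2$ and $s_f\le s_g$, the upper bound in Theorem 3.4 is attained by a test that uses $O(n\log n)$ arithmetic operations.*

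*Proof.* Choose $J$ with $K=2^{JD}\asymp n^{D/(2s_f+D)}$. We build a feature vector $\phi_j(w)$ for each $0\le j\le J$. For each $I\in\mathcal I$ and each cube in the level-$j$ dyadic partition of $[0,1]^I$, it lists the indicator of the cube times the rescaled monomials of degree at most $\lfloor s_g\rfloor$. At any $w$, this vector has $O(1)$ nonzero entries, all bounded by one.

Let $(h,s)$ be $(f,s_f)$ or $(g,s_g)$. Differencing the Whitney approximations at consecutive levels gives $h^*=\sum_j\phi_j^\top\beta_j^h$ with
$$\|h-h^*\|_\infty\le C2^{-Js},\qquad \|\beta_j^h\|\le C2^{j(D/2-s)}.$$
Set
$$\Sigma_s=\sum_{j\le J}2^{j(D/2-s)},\qquad \lambda_j=\frac Kn\sum_{s\in\{s_f,s_g\}}\frac{2^{j(D/2-s)}}{\Sigma_s}.$$
Then $\sum_j\lambda_j\le2K/n$ and $\sum_j\|\beta_j^h\|^2/\lambda_j\le C(n/K)\Sigma_s^2$. For $h=f$, the latter bound is $O(K)$ because $s_f<D/2$.

Let $A_{j,k}=\sum_{t\le k}\hat\varepsilon_t\phi_j(W_t)$, where $\hat\varepsilon_t=X_t-\hat f_t$ and $\hat f_t$ is $p_t=\sum_j\lambda_j\phi_j(W_t)^\top A_{j,t-1}$ clipped to $[-1,1]$. With $e_t=f_t-\hat f_t$, consider
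$$\Xi_k=\sum_j\lambda_j\|A_{j,k}-\beta_j^f/\lambda_j\|^2+\sum_{t\le k}e_t^2.$$
Its increment at time $t$ is at most $2\hat\varepsilon_t\{p_t-f^*(W_t)\}+e_t^2+CK/n$. By (3), this has conditional mean at most $C'K/n$. Since $\Xi_0=O(K)$, optional stopping gives $\max_k\Xi_k=O_P(K)$.

By Cauchy–Schwarz, both
$$\max_k\Big|\sum_{t\le k}\hat\varepsilon_tg^*\Big|=\max_k\Big|\sum_jA_{j,k}^\top\beta_j^g\Big|\qquad\text{and}\qquad\sum_t|e_t(g-g^*)|$$
are $O_P(\sqrt n\,\Sigma_{s_g})$. The remaining part of $\hat\varepsilon_tY_t-c_t$ is $\hat\varepsilon_t\xi_t-c_t+\varepsilon_t(g-g^*)$, a bounded martingale difference. Hence, uniformly over $\mathcal P_n$,
$$\max_k\Big|\frac1n\sum_{t\le k}(\hat\varepsilon_tY_t-c_t)\Big|=O_P(n^{-1/2}\Sigma_{s_g})=O_P(r_n).$$
Thresholding as in Step 1 of Section A.5 gives the test. Each time step reads and updates $O(J)=O(\log n)$ coordinates. ∎
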